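\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
{\bf\LARGE The Slow Rates of Over-specified Location-Scale\\[.3em] Gaussian Mixtures Are Exponentially Rare}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a location-scale Gaussian mixture is fitted with $r$ components too many, the known rates for the maximum likelihood estimator (MLE) are $n^{-1/8}$ for $r=1$, $n^{-1/12}$ for $r=2$, and slower beyond. We determine how often such rates occur. Let $D$ be the number of parameters of one component, so that $D=d(d+3)/2$ for full covariance matrices in dimension $d$. We allow any true mixture whose components stay apart in total variation, keep the fitted weights bounded below, fix a large $d$, and let $n\to\infty$. We prove that the error of the MLE has exact order $(D/n)^{1/4}$, for every fixed $r$, outside an event of probability $e^{-\Theta(D)}$. For one extra component we find the exponent: the slow rate has probability $(2/e)^{D/2+o(D)}$, whatever the true mixture. We also prove that the likelihood ratio statistic is $(2+o(1))rD$, twice the number of extra parameters. This confirms to first order a rule that Wolfe proposed from simulations in 1971.
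\end{abstract}

\section{Introduction}
The number $k_0$ of components of a Gaussian mixture is seldom known, and a common remedy is to fit $k>k_0$ of them. In strongly identifiable families the price is a parameter rate of $n^{-1/4}$~\cite{Chen}. The location-scale Gaussian family is not strongly identifiable, because separating two means can be offset by shrinking the covariances. Ho and Nguyen~\cite{HN} showed that the rate is then governed by a system of polynomial equations. Up to logarithms it is $n^{-1/8}$ with one extra component and $n^{-1/12}$ with two. Manole and Ho~\cite{MH} refined these bounds component by component, and recent minimax results appear in~\cite{Bui,Minimax}. Kasahara and Shimotsu~\cite{KS} showed that, for $k=k_0+1$, the limiting likelihood is maximized over a union of two kinds of cones, one of which carries the rate $n^{-1/8}$. Weak limits of parameter estimates were recently obtained in~\cite{LPRH} for strongly identifiable families, which excludes unknown covariances.

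The slow rates also serve as the final statistical radius against which algorithms are measured. For two symmetric isotropic components, Dwivedi et al.~\cite{Dwivedi} found that EM has radius $n^{-1/8}$ when $d=1$ and $(d/n)^{1/4}$ when $d\ge2$. Ren, Cui, Sanghavi and Ho~\cite{Ren} reached these radii in logarithmically many steps with their Exponential Location Update (ELU) algorithm. In that model the faster radius has an algebraic cause: one scalar variance cannot offset a split when $d\geq 2$. Ren et al.\ then tried diagonal covariances~\cite[Appendix B.1]{Ren}, where the offset is possible along every coordinate axis. They still observed the radius $n^{-1/4}$, and conjectured that their iterates avoid the flat directions with high probability. Their observation raises a question about the likelihood itself:

\begin{center}
\emph{When an over-specified mixture has flat directions, how often do the data select them?}
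\end{center}

\noindent\textbf{Contribution.} We answer this question for general mixtures with unknown weights, means and component-specific covariances, either full or diagonal. The true components may overlap, and no sparsity or product structure is imposed on them. Write $r=k-k_0$. For large $d$ and $n\to\infty$ we prove the following.
\begin{enumerate}
\item With probability at least $1-e^{-cD}$, the MLE has error of exact order $(D/n)^{1/4}$.
\item With probability at least $e^{-CD}$, its error is at least of order $(D/n)^{1/(4r+4)}$. When $r=1$, the probability of the slow rate is $(2/e)^{D/2+o(D)}$.
\item The likelihood ratio statistic for $k_0$ against $k$ components is $(2+o(1))rD$.
\end{enumerate}
The mechanism is a competition for noise. An extra component used in a flat direction fits a random linear form and gains $D$ in twice the log-likelihood. The same component used in a generic direction fits a random quadratic form and gains $2D$.

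\medskip\noindent\textbf{Earlier ideas that we use.} Reducing a singular likelihood to a Gaussian projection on a cone is classical~\cite{DG,LS}. The closest work is~\cite{KS}, which identifies the cones for $r=1$ in fixed dimension; our question is which cone wins. Maximizing a random quadratic plus a random linear form on a sphere is a well-studied spin glass problem~\cite{FL}. Splitting Gaussian polynomials into low-rank and nearly Gaussian parts follows~\cite{DS}, and the asymptotic independence in Lemma~\ref{lem:factor} is of the kind studied in~\cite{NR}. A dimension-free identifiability result related to Lemma~\ref{lem:norm} appears in~\cite{LM}. We prove the versions that we need.

\medskip\noindent\textbf{Organization.} Section~\ref{sec:setting} sets up the model, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:sketch} outlines their proof. Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendices.

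\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$, $\|\cdot\|_{\op}$ for the Frobenius and operator norms. Positive constants $c,C$ may change between lines. They never depend on $n$, and they do not depend on $d$ unless we say so.

\section{General Location-Scale Gaussian Mixtures}
\subsection{Problem Settings}\label{sec:setting}
Let $\mathcal S$ be the space of symmetric $d\times d$ matrices (the \emph{full model}) or of diagonal ones (the \emph{diagonal model}). Put $D=d+\dim\mathcal S$, which is $d(d+3)/2$ or $2d$. Let $\Theta$ be a compact set of pairs $(\theta,\Sigma)\in\R^d\times\mathcal S$ with $\Sigma\succ0$. As in~\cite{HN,KS}, we bound the weights below by some $\omega>0$:
\[
\cG_k=\Big\{\sum_{i=1}^k w_i\delta_{(\theta_i,\Sigma_i)}:\ (\theta_i,\Sigma_i)\in\Theta,\ w_i\ge\omega,\ \sum_iw_i=1\Big\}.
\]
Atoms may coincide. The Gaussian mixture density of $G$ is $p_G$.

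The data $X_1,\dots,X_n$ are i.i.d.\ from $p_*=p_{G^*}=\sum_{a=1}^{k_0}\pi_a\phi_a$, where $\phi_a$ is the density of $\mathcal N(\theta_a^*,\Sigma_a^*)$ and $(\theta_a^*,\Sigma_a^*)$ is interior to $\Theta$. We take $r=k-k_0\ge1$ and assume, for some $\tau>0$, that
\begin{equation}\label{eq:assume}
\pi_a>(r+1)\omega\quad\text{for all }a,\qquad \mathrm{TV}(\phi_a,\phi_b)\ge\tau\quad\text{for all }a\ne b.
\end{equation}
Relative to component $a$, an atom $(\theta_i,\Sigma_i)$ has standardized coordinates
\begin{equation}\label{eq:std}
\mu_i=(\Sigma_a^*)^{-1/2}(\theta_i-\theta_a^*),\qquad A_i=(\Sigma_a^*)^{-1/2}\Sigma_i(\Sigma_a^*)^{-1/2}-I.
\end{equation}
The error of $G$ is that of its worst atom:
\[
\Delta(G)=\max_i\min_a\big(|\mu_i|^2+\tfrac12\|A_i\|_F^2\big)^{1/2}.
\]
Finally, let $\ell_n(G)=\sum_{j\le n}\log p_G(X_j)$ and $\mathrm{LR}_n=2(\max_{\cG_k}\ell_n-\max_{\cG_{k_0}}\ell_n)$.

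\medskip\noindent\textbf{Insight into the two ways of splitting a component:} This paragraph is heuristic. Take $p_*=\mathcal N(0,I)$ and two equal weights. Dividing the moment generating function of $\mathcal N(\mu,I+A)$ by that of $p_*$ gives $e^{Q(t)}$, where $Q$ belongs to the $D$-dimensional space
\[
\cQ=\{\mu^\top t+\tfrac12t^\top At:\ \mu\in\R^d,\ A\in\mathcal S\}.
\]
The fitted mixture therefore deviates from the truth by $F=\frac12(e^{Q_+}+e^{Q_-})-1$. For $V\in\cQ$ and small $\rho$,
\begin{align}
Q_\pm&=\pm\rho V&&\text{gives}&F&=\tfrac12\rho^2V^2+O(\rho^4),\label{eq:fast}\\
Q_\pm&=\pm(\rho t_1+\rho^3V)-\tfrac12\rho^2t_1^2&&\text{gives}&F&=\rho^4\big(t_1V-\tfrac1{12}t_1^4\big)+O(\rho^6).\label{eq:slow}
\end{align}
Sampling noise allows $F$ of order $n^{-1/2}$, so the errors are $n^{-1/4}$ and $n^{-1/8}$. The second family is linear in $V$, and its best gain in $2\ell_n$ is about $\chi^2_D\approx D$. The first is quadratic in $V$, and its best gain comes from the top eigenvalue of a $D\times D$ random matrix: it is about $(2\sqrt D)^2/2=2D$. The slow split should thus win with probability about $\Prob(\chi_D^2\ge2D)\approx(2/e)^{D/2}$.

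\subsection{The statistical radius of the MLE}\label{sec:main}
\begin{theorem}\label{thm:main}
Fix $k$, $\omega$, $\tau$ and $\varepsilon>0$. There are $c,C,d_0>0$ such that the following holds in both models, for every $d\ge d_0$ and every $G^*$ satisfying~\eqref{eq:assume}. Let $\widehat G_n\in\cG_k$ be any estimators with $\ell_n(\widehat G_n)\ge\max_{\cG_k}\ell_n-D/8$.

\smallskip\noindent(a) (Typical radius)
\[
\liminf_{n\to\infty}\Prob\Big(c(D/n)^{1/4}\le\Delta(\widehat G_n)\le C(D/n)^{1/4}\Big)\ge1-e^{-cD}.
\]
(b) (Likelihood ratio)
\[
\liminf_{n\to\infty}\Prob\big(|\mathrm{LR}_n-2rD|\le\varepsilon D\big)\ge1-e^{-cD}.
\]
(c) (Exceptional radius) Let $g_r$ be the smallest weight of the $(r+1)$-point Gauss quadrature for $\mathcal N(0,1)$. If $g_r\pi_1>\omega$, then
\[
\liminf_{n\to\infty}\Prob\Big(\Delta(\widehat G_n)\ge c(D/n)^{1/(4r+4)}\Big)\ge e^{-CD}.
\]
\end{theorem}

With one extra component, the exponent is universal.

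\begin{theorem}\label{thm:exact}
Fix $k$, $\omega$, $\tau$ and $\varepsilon>0$, let $k=k_0+1$, and let $\widehat G_n$ be the MLE. There are $c,C,d_0>0$ such that in both models, for every $d\ge d_0$ and every $G^*$ satisfying~\eqref{eq:assume},
\begin{align*}
\limsup_{n\to\infty}\Prob\big(\Delta(\widehat G_n)>C(D/n)^{1/4}\big)&\le(2/e)^{(1/2-\varepsilon)D},\\
\liminf_{n\to\infty}\Prob\big(\Delta(\widehat G_n)\ge c(D/n)^{1/8}\big)&\ge(2/e)^{(1/2+\varepsilon)D}.
\end{align*}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:theorems}. We first discuss what they say.

\medskip\noindent\textbf{Comparing to the known rates:} For $r=1,2$, part (c) has the exponents $1/8$ and $1/12$ of~\cite{HN,MH}, so those exponents cannot be improved in expectation. Part (a) shows that in the full model the expectation is dominated by an event of probability $e^{-\Theta(d^2)}$. Off that event, every fitted mean and covariance converges at least at the strongly identifiable rate $n^{-1/4}$. Since $G^*$ is fixed as $n$ grows, there is no conflict with minimax lower bounds.

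\medskip\noindent\textbf{On Wolfe's rule:} From simulations, Wolfe~\cite{Wolfe} proposed referring the likelihood ratio for normal mixtures to a chi-square law with twice as many degrees of freedom as there are extra parameters, not counting weights. That number is $2rD$. Part (b) proves that this centering is correct to first order in high dimension. It makes no claim about the fluctuations.

\medskip\noindent\textbf{On optimization error:} Theorem~\ref{thm:main} tolerates a log-likelihood gap of $D/8$, so any algorithm that gets this close inherits the radius $(D/n)^{1/4}$. We do not prove that EM or ELU gets this close. In particular, the conjecture of~\cite{Ren}, which concerns iterates in a model with tied covariances, is a separate statement.

\subsection{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}
\textbf{Reduction to a Gaussian problem:} Give polynomials in $t\in\R^d$ the rotation-invariant inner product $\ip{t^\alpha}{t^{\alpha'}}=\alpha!\,1\{\alpha=\alpha'\}$. The map $H$ sending $t^\alpha$ to the Hermite polynomial $\mathrm{He}_\alpha$ is an isometry into $L^2(\mathcal N(0,I))$. On $\cQ$ we have $\|Q\|^2=|\mu_Q|^2+\frac12\|A_Q\|_F^2$.

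Lemma~\ref{lem:expand} supplies an integer $M=M(k)\ge2k$, and all polynomials below have degree at most $2M+8$. For a vector $F=\sum_ae_aF_a$ of $k_0$ polynomials, put $\|F\|^2=\sum_a\|F_a\|^2$ and $z_a=(\Sigma_a^*)^{-1/2}(x-\theta_a^*)$. Define
\[
s_F(x)=\sum_a\frac{\phi_a(x)}{p_*(x)}\,HF_a(z_a),\qquad\ip F{F'}_*=\E[s_F(X_1)s_{F'}(X_1)].
\]

\begin{lemma}\label{lem:norm}
We have $c\|F\|\le\|F\|_*\le C\|F\|$, with constants depending only on $k,\omega,\tau$.
\end{lemma}

Let $Z$ be the centered Gaussian linear functional with covariance $\ip\cdot\cdot_*$, and put
\[
\cL(h)=2Z(h)-\|h\|_*^2.
\]
When $G\in\cG_k$ is weakly close to $G^*$, its atoms fall into nonempty cells $I_1,\dots,I_{k_0}$ around the true atoms. For $i\in I_a$, let $Q_i\in\cQ$ have the coefficients~\eqref{eq:std}. Define $F=F(G)$ by
\[
F_a=\Big[\sum_{i\in I_a}w_ie^{Q_i}\Big]_{\le M}-\pi_a,
\]
where the bracket truncates at degree $M$.

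\begin{lemma}\label{lem:expand}
There is $M=M(k)\ge 2k$ such that, for fixed $G^*$, there are random linear functionals $Z_n\Rightarrow Z$ with
\[
2\{\ell_n(G)-\ell_n(G^*)\}=2Z_n(h)-\|h\|_*^2+o_P(1+\|h\|^2),\qquad h=\sqrt n\,F(G),
\]
uniformly over any neighborhoods shrinking to $G^*$.
\end{lemma}

\noindent\textbf{The shape of the local directions:} We do not need to solve the polynomial system of~\cite{HN}. It is enough that every degenerate direction loses a square. Call $u^\top t$ an \emph{admissible form} if $u$ is a unit vector (full model) or a coordinate vector (diagonal model). A polynomial has \emph{rank} at most $K$ if it is a function of $K$ admissible forms.

\begin{definition}\label{def:K}
Given a constant $K$, let $\cK(\eta)$ be the compact set of all
\[
h=B_0+N+\sum_{l=1}^re_{a_l}\big(B_lV_l+\lambda_lV_l^2\big),\qquad\|h\|=1,
\]
with the following properties. The entries of $B_0$ and the scalar polynomials $B_l$ have degree at most $M+2$, and rank and norm at most $K$. Moreover $N\in\cQ^{k_0}$, $\|N\|\le K$, $V_l\in\cQ$, $\|V_l\|=1$, $\lambda_l\in[0,K]$, and $\min_l\lambda_l\le\eta$. We write $\cK=\cK(K)$.
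\end{definition}

\begin{lemma}\label{lem:structure}
There are $K$ and $C$, depending only on $k$ and $\omega$, such that as $G\to G^*$ with $G\ne G^*$, the distance from $F/\|F\|$ to
\[
\cK\big(C\min\{\Delta^2/\|F\|,\ \|F\|/\Delta^2\}\big)
\]
tends to zero. Here $F=F(G)$ and $\Delta=\Delta(G)$.
\end{lemma}

\noindent\textbf{Comparing the gains:} The splits of type~\eqref{eq:fast} generate the cone
\[
\cC=\Big\{N+e_1\sum_{l=1}^rV_l^2:\ N\in\cQ^{k_0},\ V_l\in\cQ\Big\}.
\]

\begin{proposition}\label{prop:gauss}
Given $k,\omega,\tau$ and $\varepsilon>0$, there are $\eta,c,d_0>0$ such that for $d\ge d_0$, with probability at least $1-e^{-cD}$:
\begin{enumerate}
\item[(i)] $Z(h)\le\sqrt{(k_0+2r+\varepsilon)D}\,\|h\|_*$ for all $h\in\cK$;
\item[(ii)] $Z(h)\le\sqrt{(k_0+2r-1+\varepsilon)D}\,\|h\|_*$ for all $h\in\cK(\eta)$;
\item[(iii)] $\sup_{\cC}\cL\ge(k_0+2r-\varepsilon)D$.
\end{enumerate}
\end{proposition}

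By (ii) and (iii), the direction of the MLE lies outside $\cK(\eta)$. Lemma~\ref{lem:structure} then forces $\Delta^2$ to be of the same order as $\|F\|$, which is $\sqrt{D/n}$.

\section{Conclusion}\label{sec:conclusion}
In high dimension, the MLE of an over-specified location-scale Gaussian mixture converges at rate $n^{-1/4}$ except on an exponentially rare event, and the likelihood ratio is twice the count of extra parameters. Several questions remain. Our limits take $n\to\infty$ first, and the constants come from compactness, so a finite-sample version is open. We found the exact exponent only for $r=1$. Finally, the lower bound on the weights is used in an essential way, since a component of vanishing weight need not approach any true one.

\appendix
\section{Local Analysis of the Likelihood}
We use two sets of facts about polynomials, with constants depending only on degrees. First, a homogeneous polynomial of degree $q$ has norm $\sqrt{q!}$ times the Frobenius norm of its symmetric coefficient tensor. Symmetrization is a contraction, so
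\begin{equation}\label{eq:poly}
\|PP'\|\le C\|P\|\|P'\|,\quad\|\nabla P^\top A\nabla P'\|\le C\|A\|_{\op}\|P\|\|P'\|,\quad\|t^\top A\nabla P\|\le C\|A\|_{\op}\|P\|.
\end{equation}
Composing with an orthogonal projection does not increase the norm. Second, a nonzero polynomial $p$ of degree at most $q$ in a standard Gaussian vector satisfies $\|p\|_{L^4}\le3^{q/2}\|p\|_{L^2}$ (hypercontractivity) and $\Prob(|p|\le u\|p\|_{L^2})\le Cqu^{1/q}$ (Carbery--Wright~\cite{CW}).

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
Write $s_F=\sum_a\gamma_au_a$, where $\gamma_a=\pi_a\phi_a/p_*$ and $u_a=HF_a(z_a)/\pi_a$. Jensen's inequality and hypercontractivity give
\begin{equation}\label{eq:fourth}
\E s_F^4\le\sum_a\pi_a\E_{\phi_a}u_a^4\le C\|F\|^4.
\end{equation}
This proves the upper bound.

\medskip\noindent\textbf{Groups of components:} Consider any sequence of models satisfying~\eqref{eq:assume}. If $\Sigma$ has eigenvalues $\sigma_j$, the Hellinger affinity of $\mathcal N(0,I)$ and $\mathcal N(\xi,\Sigma)$ is
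\[
\prod_j\Big(\frac{2\sqrt{\sigma_j}}{1+\sigma_j}\Big)^{1/2}\exp\big(-\tfrac14\xi^\top(I+\Sigma)^{-1}\xi\big).
\]
If it is bounded below, then $|\xi|$, $\|\Sigma-I\|_F$ and $\|\Sigma^{-1}\|_{\op}$ are bounded. Both Kullback--Leibler divergences are then bounded, so the two sequences of laws are mutually contiguous. Along a subsequence, the components therefore form \emph{groups}: members of one group are mutually contiguous, and affinities between groups tend to zero. Write $b\sim a$ for members of one group.

If $b\not\sim a$, then $\E\gamma_a\gamma_b\to0$. For bounded $F$ this gives
\[
\pi_a\E_{\phi_a}|\gamma_bu_b|\le(\E\gamma_a\gamma_b)^{1/2}(\E\gamma_bu_b^2)^{1/2}\to0 .
\]
Hence, with $q_b=\log(\phi_b/\phi_a)$, under $\phi_a$ we have
\begin{equation}\label{eq:group}
s_F=\frac{\sum_{b\sim a}e^{q_b}HF_b(z_b)}{\sum_{b\sim a}\pi_be^{q_b}}+o_P(1).
\end{equation}
By contiguity, all the $q_b$ and $HF_b(z_b)$ in this formula are tight.

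\medskip\noindent\textbf{Proof of the lower bound:} Suppose that $\|F\|=1$ and $\|F\|_*\to0$ along a sequence of models. Pass to a subsequence with fixed groups and with $\|F_a\|\ge k^{-1/2}$ for a fixed $a$. Let $z,z'$ be independent standard Gaussian vectors, and substitute $z_a=z\cos\alpha+z'\sin\alpha$.

Then $q_b$ and $p_b=HF_b(z_b)$ become random trigonometric polynomials in $\alpha$ of bounded degree. Their values at each angle are tight, hence so are their coefficients. By~\eqref{eq:group}, any weak limit almost surely satisfies
\begin{equation}\label{eq:relation}
\sum_{b\sim a}p_b(\alpha)e^{q_b(\alpha)}=0\quad\text{for all }\alpha.
\end{equation}

For $b\ne b'$, the variance of $q_b-q_{b'}$ under $\phi_a$ is bounded below. Otherwise, along a subsequence, $\phi_b/\phi_{b'}$ would converge in probability to a constant. By contiguity the constant would be $1$, contradicting $\mathrm{TV}\ge\tau$. Apply Carbery--Wright to $(q_b-q_{b'})(0)-(q_b-q_{b'})(\pi/2)$ and to $p_a(0)$. It follows that in the limit, almost surely, each $q_b-q_{b'}$ is nonconstant and $p_a\ne0$.

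Now view~\eqref{eq:relation} as an identity in $e^{i\alpha}\in\mathbb C\setminus\{0\}$. Exponentials of Laurent polynomials with nonconstant differences are linearly independent over the rational functions. Indeed, take a shortest relation, divide by one of its terms, and differentiate. The result is shorter. It is nontrivial, because the exponential of a nonconstant Laurent polynomial is not rational. So~\eqref{eq:relation} is impossible. \qed

\subsection{Proof of Lemma~\ref{lem:expand}}
In this proof $G^*$ is fixed, and constants other than $M$ may depend on it.

\medskip\noindent\textbf{Choice of $M$:} For $k'\le k$, the Taylor coefficients $c_1,c_2,\dots$ of $u\mapsto\sum_{i\le k'}w_ie^{\alpha_iu+\beta_iu^2}$ are polynomials in $(w,\alpha,\beta)$. By Hilbert's basis theorem there is $M=M(k)\ge2k$ such that $c_1=\dots=c_M=0$ makes this function constant. Suppose this happens with positive weights. Boundedness forces $\beta_i\le0$, and $\alpha_i=0$ whenever $\beta_i=0$. Comparing $u=0$ with $u\to\infty$ then gives $\beta_i=0$ for all $i$.

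Applying this on every line through $t=0$, we see that the nonconstant part of $F_a$ vanishes only if $Q_i=0$ for all $i\in I_a$. Let $\rho=\max_i\max(|\mu_i|,\|A_i\|_F^{1/2})$. Under $(\mu,A)\mapsto(u\mu,u^2A)$, the part of $F$ of degree $j$ scales as $u^j$. Compactness therefore gives
\begin{equation}\label{eq:determinacy}
\|F\|\ge c\rho^M\quad(\rho\le1),\qquad\text{and so}\qquad\rho^{M+1}=o(\|F\|).
\end{equation}

\noindent\textbf{Expansion:} Write $(\mu_i,A_i)=(\rho\mu_i',\rho^2A_i')$. Expand the density ratio of $\mathcal N(\mu_i,I+A_i)$ to $\mathcal N(0,I)$ in powers of $\rho$. Comparing moment generating functions shows that the term of order $j$ is $H$ applied to the part of $e^{Q_i}$ of degree $j$. Taylor's formula gives
\[
s:=p_G/p_*-1=s_F+\rho^{M+1}\zeta .
\]
Here $\zeta$ is indexed by the cells and by $(\rho,w,\mu',A')$ in a compact set. For any $\kappa>0$ and small enough $\rho$, the function $\zeta$, its parameter gradient, and $p_*/p_G$ are bounded by $Ce^{\kappa|x|^2}$. So the functions $\zeta$ form a Donsker class~\cite[Example 19.7]{vdV}. They are centered, since $\E s=0$ and $\E s_F=\sum_aF_a(0)=0$.

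By~\eqref{eq:determinacy}, $|s|\le C\|F\|e^{\kappa|x|^2}$. Also $|\log(1+s)-s+s^2/2|\le|s|^3\max\{1,(1+s)^{-1}\}$. Summing over the sample, with $\kappa$ small, we obtain
\[
2\{\ell_n(G)-\ell_n(G^*)\}=2n^{-1/2}\sum_js_h(X_j)-\|h\|_*^2+o_P(\|h\|+\|h\|^2).
\]
For general $h$, set $Z_n(h)=n^{-1/2}\sum_j\{s_h(X_j)-\E s_h\}+g\,\E s_h$, where $g$ is an independent standard normal variable. The central limit theorem gives $Z_n\Rightarrow Z$. \qed

\subsection{Proof of Lemma~\ref{lem:structure}}
Put $f=\|F\|$. We work in one cell $I_a$, and sums over $i$ run over that cell. Constants depend only on $k$ and $\omega$, while $o(\cdot)$ refers to $G\to G^*$ with $d$ fixed.

\medskip\noindent\textbf{Large deviations of the atoms have bounded rank:} We claim that there is an orthogonal projection $P$, whose kernel is spanned by at most $4k$ admissible vectors, such that
\begin{equation}\label{eq:local}
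U_i(t):=Q_i(Pt)\quad\text{satisfies}\quad\|U_i\|^2\le Cf.
\end{equation}

In the full model let $\ker P=\mathrm{span}\{\mu_i\}$, so that $U_i=\frac12t^\top\tilde A_it$. The quartic part of $F_a(Pt)$ is $T/2$, where $T=\sum_iw_iU_i^2$. Hence $\|T\|\le2f$. Evaluating $T$ at unit vectors gives $\|\tilde A_i\|_{\op}^2\le Cf$. A direct calculation gives
\[
\ip{U_i^2}{U_j^2}=2\ip{U_i}{U_j}^2+\tr\big((\tilde A_i\tilde A_j)^2\big)\ge2\ip{U_i}{U_j}^2-\|\tilde A_i\|_{\op}^2\|\tilde A_j\|_F^2.
\]
With $x=\max_i\|U_i\|^2$ we get $4f^2\ge\|T\|^2\ge2\omega^2x^2-Cfx$. This proves~\eqref{eq:local}.

In the diagonal model let $v_j=(\sqrt{w_i}\mu_{ij})_{i\in I_a}$. For $j\ne j'$, the coefficient of $t_jt_{j'}$ in $F_a$ is $v_j^\top v_{j'}$. Hence $\sum_{j\ne j'}(v_j^\top v_{j'})^2\le Cf^2$. Shrink the $2k$ longest vectors to the length of the next one, and let $T$ be the trace of the resulting Gram matrix. That matrix has rank at most $k$ and diagonal entries at most $T/(2k)$. Its squared Frobenius norm therefore lies between $T^2/k$ and $T^2/(2k)+Cf^2$, and so $T\le Cf$.

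The same argument applies to $(A_i)_{jj}+\mu_{ij}^2$ in place of $\mu_{ij}$, through the coefficients of $t_j^2t_{j'}^2$. Deleting the at most $4k$ exceptional coordinates gives~\eqref{eq:local}.

\medskip\noindent\textbf{Decomposition of $F_a$:} Let $N_a=\sum_iw_iU_i$. Since $F_a(Pt)=F_a(0)+N_a+O(\max_i\|U_i\|^2)$, we have $\|N_a\|\le Cf$. Let $L=\ker P+\sum_iA_i\ker P$, which has bounded dimension. The polynomials $R_i=[e^{Q_i-U_i}]_{\le M}=1+o(1)$ depend only on the variables in $L$. Expanding $e^{U_i}$, and using~\eqref{eq:determinacy} for the terms of degree above $M$, gives
\[
F_a=\Big(\sum_iw_iR_i-\pi_a\Big)+\sum_iw_iR_iU_i+\tfrac12\sum_iw_iU_i^2+o(f).
\]

Choose an orthonormal basis $(v^l)_{0\le l<|I_a|}$ of $\R^{I_a}$ with $v^0$ proportional to $(\sqrt{w_i})_i$. Put
\[
R^l=\sum_i\sqrt{w_i}\,v^l_iR_i,\qquad U^l=\sum_i\sqrt{w_i}\,v_i^lU_i .
\]
By the singular value decomposition we may take the $R^l$, $l\ge1$, to be mutually orthogonal. We have $\sum_iw_iR_iU_i=\sum_lR^lU^l$ and $\sum_iw_iU_i^2=\sum_l(U^l)^2$. The terms with $l=0$ contribute $N_a+o(f)$ to $F_a$.

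For $l\ge1$, let $W_l$ be $U^l$ composed with the projection on $L^\perp$, and let $b_l=U^l-W_l$. Each $b_l$ has bounded rank, and it is zero in the diagonal model. With $B=\sum_iw_iR_i-\pi_a+\sum_{l\ge1}R^lb_l$, we obtain
\[
F_a=B+N_a+\sum_{l\ge1}R^lW_l+\tfrac12\sum_{l\ge1}(b_l+W_l)^2+o(f).
\]

Consider degrees in the variables of $L^\perp$. In the full model, $B$ has degree at most one and $W_l$ is homogeneous of degree two. In the diagonal model, $B$ has degree zero and $W_l$ has no constant term. So $B$ and the $R^lW_l$ are mutually orthogonal. All other terms have norm at most $Cf$, and therefore
\begin{equation}\label{eq:tradeoff}
\|B\|\le Cf,\qquad\|R^l\|\,\|W_l\|=\|R^lW_l\|\le Cf.
\end{equation}
Set
\[
V_l=\frac{W_l}{\|W_l\|},\qquad\lambda_l=\frac{\|W_l\|^2}{2f},\qquad B_l=\frac{\|W_l\|}{f}(R^l+b_l),
\]
with $V_l$ an arbitrary unit vector if $W_l=0$. Put $(B+\frac12\sum_lb_l^2)/f$ into $B_0$ and $N_a/f$ into $N$. Over all cells there are $\sum_a(|I_a|-1)=r$ indices $l$. After rescaling by $1+o(1)$, this is the form in Definition~\ref{def:K}.

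\medskip\noindent\textbf{The smallest square:} Clearly $\lambda_l\le C\min(1,\Delta^2/f)$. It remains to find some $\lambda_l\le Cf/\Delta^2$ when $\Delta^2/f$ exceeds a large constant. Work in the cell where $\Delta$ is attained. There $\|R_i-1-Q_i\|\le C(\sqrt f+\Delta^2)$ and $\|\sum_iw_iQ_i\|\le C(f+\Delta^2)$. If $\bar R$ is the weighted mean of the $R_i$, it follows that
\[
\sum_{l\ge1}\|R^l\|^2=\sum_iw_i\|R_i-\bar R\|^2\ge c\Delta^2.
\]
So $\|R^l\|\ge c\Delta$ for some $l\ge1$, and~\eqref{eq:tradeoff} gives $\lambda_l\le Cf/\Delta^2$. \qed

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
If the proposition failed for some $\varepsilon$, there would be a sequence of counterexamples with $d\to\infty$ and $\eta,c\to0$. It therefore suffices to take any sequence of models with $d\to\infty$, and to prove the claims along a subsequence, with constants that may depend on it. Limits in this appendix are taken along that subsequence.

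We use three standard results on centered Gaussian processes~\cite{AT}.
\begin{itemize}
\item \emph{Concentration.} If all variances are at most $\sigma^2$, the supremum deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\sigma^2)}$.
\item \emph{Dudley's bound.} Say that a set has \emph{entropy $O(D)$} if, in the metric of the process, it is covered by $(e/u)^{CD}$ balls of radius $u$ for each $u\in(0,1]$. Then the largest increment over distances at most $\delta\le1$ has mean at most $C\sqrt{\delta D}$.
\item \emph{Sudakov--Fernique.} If $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X\le\E\sup Y$.
\end{itemize}
For an index set of entropy $O(D)$ under $X$, they imply
\begin{equation}\label{eq:SF}
\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2+\delta^2\ \ \forall s,t\quad\Longrightarrow\quad\E\sup X\le\E\sup Y+C\sqrt{\delta D}.
\end{equation}
To see this, restrict to a $\delta$-net and add independent $\mathcal N(0,\delta^2)$ variables to $Y$.

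\subsection{Diffuse polynomials decouple from the true mixture}
For $Q\in\cQ$, put $\flat(Q)=|\mu_Q|+\|A_Q\|_{\op}$ in the full model and $\flat(Q)=\|\mu_Q\|_\infty+\|A_Q\|_{\op}$ in the diagonal model. In both models,
\begin{equation}\label{eq:flat}
|A\mu_Q|\le\flat(Q)\|A\|_F\ \text{ for }A\in\mathcal S,\qquad|u^\top\mu_Q|\le\flat(Q)\ \text{ for admissible }u.
\end{equation}
A centered Gaussian element $g$ of $\cQ$ with covariance at most $CI$ has $\E\flat(g)\le C\sqrt d$ in the full model and $\E\flat(g)\le C\sqrt{\log d}$ in the diagonal model. In either case
\begin{equation}\label{eq:gaussflat}
\E\flat(g)=o(\sqrt D).
\end{equation}
The \emph{entries} of $Q$ are the eigenvalues of $A_Q$ in the full model, and the $2d$ numbers $(\mu_Q)_j,(A_Q)_{jj}$ in the diagonal model.

Pass to a subsequence with fixed groups, as in Appendix~\ref{app:norm}. Choose a base member in each group, with component $1$ as the base of its own group. Let $y$ be the standardized coordinate of the base. Rotating $z_b$ only rotates the variable $t$ in the $b$th entry of $F$, which in the full model preserves $\cK(\eta)$ and $\cC$. No rotation is needed in the diagonal model. So we may assume that
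\[
z_b=T_b(y-\xi_b),\qquad T_b\in\mathcal S,\quad T_b\succ0,\quad|\xi_b|+\|T_b-I\|_F\le C.
\]
The log-likelihood ratio $q_b$ of $\phi_b$ to its base is a bounded constant plus $HY_b(y)$, where
\[
Y_b=(T_b^2\xi_b)^\top t+\tfrac12t^\top(I-T_b^2)t\in\cQ.
\]

Order the entries of $Y_b$ by decreasing absolute value. Along a subsequence, each one converges, and the limit is square summable. Choose $j_d\to\infty$ so slowly that the first $j_d$ entries converge in $\ell^2$. Let $Y_b^\flat$ be the part of $Y_b$ carried by the remaining entries. Then $\flat(Y_b^\flat)\to0$. Moreover $\ip S{Y_b-Y_b^\flat}\to0$ for every bounded sequence $S$ with $\flat(S)\to0$. Indeed, any fixed number of entries contributes $O(\flat(S))$, as does the linear part in the full model, and the other entries up to $j_d$ have uniformly small norm.

Apply Gram--Schmidt to the $Y_b^\flat$ along a further subsequence, discarding residuals that tend to zero. This gives at most $k_0$ orthonormal polynomials $Y_i'$ with $\flat(Y_i')\to0$. Let $\cY$ be their span and $\cQ_0$ its orthogonal complement in $\cQ$. For bounded sequences $S$,
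\begin{equation}\label{eq:Y}
S\in\cQ_0,\quad\flat(S)\to0\qquad\Longrightarrow\qquad\ip S{Y_b}\to0\ \text{ for all }b.
\end{equation}

\begin{definition}
A polynomial $S$ is \emph{$\beta$-diffuse} if $S\in\cQ_0$, $\|S\|\le1$ and $\flat(S)\le\beta$. A polynomial is \emph{$J$-simple} if it is a sum of at most $J$ products with coefficients in $[-J,J]$, where each product has at most $M+2$ factors and each factor is an admissible form or some $Y_i'$. A vector is $J$-simple if its entries are.
\end{definition}

For products of at most two polynomials, define $[1,1]=1$, $[S,S']=\ip S{S'}$ and
\[
[S_1S_2,S_3S_4]=\ip{S_1}{S_3}\ip{S_2}{S_4}+\ip{S_1}{S_4}\ip{S_2}{S_3}.
\]
The bracket is zero when the numbers of factors differ.

\begin{lemma}\label{lem:factor}
For all $J$ and $\delta>0$ there is $\beta>0$ such that the following holds for large $d$. If $B,B'$ are $J$-simple vectors and $P,P'$ are products of at most two $\beta$-diffuse polynomials, then
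\[
\big|\ip{BP}{B'P'}_*-\ip B{B'}_*[P,P']\big|\le\delta^2.
\]
\end{lemma}

\begin{proof}
It suffices to show that the difference tends to zero when $J$ is fixed, $d\to\infty$ and $\beta\to0$. We may assume that all bounded coefficients and inner products converge. Fix a group and work under its base law, so that $y$ is standard normal.

\emph{Products.} Multiplication by $z_j$ corresponds under $H$ to $t_j+\partial_j$. Hence, for $S,W\in\cQ$ and any polynomial $R$,
\begin{align*}
HS\cdot HR&=H\big[SR+S(\partial)R+t^\top A_S\nabla R\big],\\
S(\partial)(RW)&=W\,S(\partial)R+R\,\big\{\ip SW+(A_W\mu_S)^\top t\big\}+\nabla R^\top A_S\nabla W.
\end{align*}
Suppose that $S$ is bounded, $\flat(S)\to0$, and $R=W_1\cdots W_p$ with bounded $W_i\in\cQ$. By~\eqref{eq:poly} and~\eqref{eq:flat},
\[
H[SR]=HS\cdot HR-\sum_i\ip S{W_i}H\Big[\prod_{j\ne i}W_j\Big]+o_{L^2}(1).
\]
Apply this repeatedly with $S=Y_i'$. It shows that each $HB_b$ is, up to $o_{L^2}(1)$, a polynomial with bounded coefficients in its admissible forms and the $HY_i'$. Next apply it with $S$ a factor of $P$. It shows that $H[B_bP]=HB_b\cdot\sigma_P+o_P(1)$, where
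\[
\sigma_1=1,\qquad\sigma_S=HS,\qquad\sigma_{SS'}=HS\cdot HS'-\ip S{S'}.
\]
These statements hold at $z_b$ under $\phi_b$. By contiguity they hold in probability under the base law.

\emph{Change of coordinates.} Let $S=\mu^\top t+\frac12t^\top At$ be bounded with $\flat(S)\to0$. Each of $\|T_bAT_b-A\|_F$, $|(T_b-I)\mu|$ and $|T_bAT_b\xi_b|$ is $O(\flat(S))$. The mean of $HS(z_b)$ is
\[
-\mu^\top T_b\xi_b+\tfrac12\tr\big(A(T_b^2-I)\big)+o(1)=-\ip S{Y_b}+o(1).
\]
Thus $HS(z_b)=HS(y)-\ip S{Y_b}+o_P(1)$. With~\eqref{eq:group} and~\eqref{eq:Y} we obtain
\[
s_{BP}=s_B\,\sigma_P(y)+o_P(1).
\]
Moreover, up to $o_P(1)$, both $s_B$ and $s_{B'}$ are fixed continuous functions of a vector $\mathbf W$. This vector lists the $q_b$, the admissible forms of $B$ and $B'$ evaluated at the $z_b$, and the $HY_i'(y)$. Each coordinate of $\mathbf W$ is a bounded constant plus $HW(y)$, for a bounded $W\in\cQ$ with $\ip SW\to0$ for every factor $S$ of $P$ or $P'$.

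\emph{Independence.} For $p\ge2$, the $p$th cumulant of $HQ(y)$ is
\[
\kappa_p(Q)=\tfrac12(p-1)!\tr A_Q^p+\tfrac12p!\,\mu_Q^\top A_Q^{p-2}\mu_Q.
\]
Let $W$ be a linear combination of the polynomials behind $\mathbf W$, and $S$ a linear combination of the factors of $P$ and $P'$. Then $\kappa_2(W+S)=\kappa_2(W)+\|S\|^2+o(1)$. For $p\ge3$, \eqref{eq:flat} gives $\kappa_p(W+S)=\kappa_p(W)+o(1)$. Since $|\kappa_p|\le C^pp!$, the method of moments applies. In every weak limit, the variables $HS(y)$ are jointly Gaussian, with covariances $\lim\ip S{S'}$, and are independent of $\mathbf W$.

The vector $\mathbf W$ contains the log-likelihood ratios. By Le Cam's third lemma~\cite[Theorem 6.6]{vdV}, the same conclusion therefore holds under every $\phi_b$ in the group. Uniform integrability follows from~\eqref{eq:fourth}, so
\[
\E_{\phi_b}[s_{BP}s_{B'P'}]-[P,P']\,\E_{\phi_b}[s_Bs_{B'}]\to0.
\]
Multiply by $\pi_b$ and sum over all components.
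\end{proof}

\subsection{A normal form}\label{app:normal}
Fix a small $\delta>0$. From now on, constants $C$ do not depend on $\delta$ or $J$.

\begin{lemma}\label{lem:split}
For every positive function $\tilde\beta(J)$ there is $J_{\max}$ such that the following holds for large $d$. Given at most $k$ elements $V\in\cQ$ of norm at most $K$, there is $J\le J_{\max}$ for which each can be written $V=b+V^\flat+V^{\mathrm{err}}$. Here $b$ is $J$-simple with at most two factors per product, $V^\flat\in\cQ_0$, and
\[
\|b\|+\|V^\flat\|\le C,\qquad\flat(V^\flat)\le\tilde\beta(J),\qquad\|V^{\mathrm{err}}\|\le\delta.
\]
\end{lemma}

\begin{proof}
Set $x_0=1$. Given $x_i$, at most $C/x_i^2$ entries exceed $x_i$ in absolute value. Choose $J_i$ large enough to represent these entries, the linear part in the full model, and an element of $\cY$ of norm at most $K$. Put $x_{i+1}=\min\{x_i/2,\tilde\beta(J_i)/4\}$.

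Among the first $C/\delta^2$ intervals $(x_{i+1},x_i]$, one carries entries of total square at most $\delta^2$. These entries form $V^{\mathrm{err}}$. The smaller entries, projected on $\cQ_0$, form $V^\flat$; the projection changes $\flat$ by $o(1)$. The rest is $b$.
\end{proof}

Let $\beta(J)$ be the value given by Lemma~\ref{lem:factor}, or any smaller positive value.

\begin{lemma}\label{lem:normal}
For large $d$, every $h\in\cK$ is within $C\delta$ of some
\[
h'=B_0+N+\Phi(S),\qquad\Phi(S)=\sum_{l\le m}B_lS_l+\sum_ae_a\sum_{l,l'\le j}(\Lambda_a)_{ll'}S_lS_{l'},
\]
with the following properties.
\begin{enumerate}
\item We have $j\le m\le r$. If $h\in\cK(\delta)$, then $j\le r-1$.
\item The vectors $B_0,\dots,B_m$ are $J$-simple, and $\ip{B_l}{e_a}_*=0$ for $l\ge1$ and all $a$. The matrices $\Lambda_a$ are positive semidefinite. All have norm at most $C$.
\item The $S_l$ are orthonormal. They and the entries of $N/C$ are $\beta(J)$-diffuse.
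\item The \emph{template} $(J,m,j,(B_l),(\Lambda_a))$ comes from a deterministic list of size $e^{o(D)}$, in which $J$ is bounded independently of $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $h\in\cK(\delta)$, reorder so that $\lambda_r\le\delta$ and delete the square $\lambda_rV_r^2$. Apply Lemma~\ref{lem:split} to $V_1,\dots,V_r$ and the entries of $N$, and delete the error parts. Run Gram--Schmidt on $V_1^\flat,\dots,V_r^\flat$ in this order, deleting each residual of norm below $\delta$. This produces $S_1,\dots,S_m$ and enlarges $\flat$ by a factor depending only on $\delta$ and $k,K$. By~\eqref{eq:poly}, the deletions move $h$ by at most $C\delta$.

Now expand the products. Each $\Lambda_a$ is a sum of matrices $\lambda_lx_lx_l^\top$, where $x_l$ lists the coordinates of $V_l^\flat$. If the last square was deleted, at most the first $r-1$ of the $S_l$ appear in it. For $l\ge1$, subtract from $B_l$ its $\ip\cdot\cdot_*$-projection on the constant vectors, and move the resulting terms to $N$. By Lemma~\ref{lem:norm}, their coefficients are bounded.

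These operations increase $J$ to a bounded function of $J$. So a small enough choice of $\tilde\beta$ gives properties 1--3. Finally, a template is specified by boundedly many admissible forms and bounded coefficients. For each $(J,m,j)$, the templates thus have a $\delta$-net of logarithmic size $O(d)$ in the full model and $O(\log d)$ in the diagonal model. Both are $o(D)$. Replace the template by a nearest net point.
\end{proof}

The set of all $h$ and $h'$ has entropy $O(D)$, by~\eqref{eq:poly} and property 4. Dudley's bound and concentration show that, with probability at least $1-e^{-D}$,
\begin{equation}\label{eq:error}
\sup_{h\in\cK}|Z(h-h')|\le C\sqrt{\delta D}\qquad\text{and}\qquad\sup_{h\in\cK}|Z(h)|\le C\sqrt D.
\end{equation}

\subsection{Proof of parts (i) and (ii)}\label{app:upper}
Fix a template, and pad each $\Lambda_a$ with zeros to size $m\times m$. Define
\[
\Gamma=\big(\ip{B_l}{B_{l'}}_*\big)_{1\le l,l'\le m},\qquad\Xi=\sum_{a,b}\ip{e_a}{e_b}_*\Lambda_a\Lambda_b,\qquad\nu^2=\tr\Gamma+2\tr\Xi.
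\]
Both matrices are positive semidefinite. Lemma~\ref{lem:factor} and property 2 give
\begin{equation}\label{eq:pyth}
\|h'\|_*^2=\|B_0\|_*^2+\|N\|_*^2+\nu^2+O(\delta^2).
\end{equation}
For two frames $S,S'$ as in property 3, write $(\ip{S_l}{S'_{l'}})_{l,l'}=I-X$. Lemma~\ref{lem:factor} also gives
\begin{equation}\label{eq:incr}
\|\Phi(S)-\Phi(S')\|_*^2=\tr\big((\Gamma+4\Xi)(X+X^\top)\big)-4\sum_{a,b}\ip{e_a}{e_b}_*\tr(\Lambda_aX\Lambda_bX^\top)+O(\delta^2).
\end{equation}
The subtracted sum is nonnegative, because $\Lambda_a\succeq0$ and $\ip{e_a}{e_b}_*=\int\phi_a\phi_b/p_*\ge0$.

Let $\Omega=\Gamma+4\Xi$, and let $g_1,\dots,g_m$ be centered Gaussian elements of $\cQ$ with joint covariance $\Omega\otimes I$. The first term of~\eqref{eq:incr} is the squared increment of the process $\sum_l\ip{g_l}{S_l}$. The supremum of that process is at most $\sum_l\|g_l\|$.

Put $\nu_l^2=\Gamma_{ll}+2\Xi_{ll}$. Then $\Omega_{ll}\le2\nu_l^2$ for $l\le j$, and $\Omega_{ll}=\nu_l^2$ for $l>j$. By~\eqref{eq:SF} and Cauchy--Schwarz,
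\[
\E\sup_SZ(\Phi(S))\le\sum_l\sqrt{D\Omega_{ll}}+C\sqrt{\delta D}\le\sqrt{(m+j)D}\,\nu+C\sqrt{\delta D}.
\]

Now use concentration and a union bound over the templates. With probability at least $1-e^{-c\delta D}$, for every template and frame,
\[
Z(B_0+\Phi(S))\le\sqrt{(m+j)D}\,\nu+C\sqrt{\delta D}.
\]
The space $\cQ^{k_0}$ has dimension $k_0D$. So with the same probability, $Z(N)\le(\sqrt{k_0}+\sqrt\delta)\sqrt D\,\|N\|_*$ for all $N$. Combining these bounds with~\eqref{eq:error} and~\eqref{eq:pyth} gives
\[
Z(h)\le\sqrt{(k_0+m+j)D}\,\|h\|_*+C\sqrt{\delta D}.
\]
Here $m+j\le2r$ on $\cK$, and $m+j\le2r-1$ on $\cK(\delta)$. Also $\|h\|_*\ge c$ by Lemma~\ref{lem:norm}. Taking $\eta=\delta$ small proves (i) and (ii).

\subsection{Proof of part (iii)}\label{app:lower}
Fix $p\ge1$, and let $\beta_d\to0$ slowly. For an orthonormal frame $S=(S_1,\dots,S_p)$ of $\beta_d$-diffuse polynomials, put $\Psi(S)=e_1\sum_lS_l^2/\|e_1\|_*$. By Lemma~\ref{lem:factor}, uniformly in the frames,
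\[
\ip{\Psi(S)}{\Psi(S')}_*=2\sum_{l,l'}\ip{S_l}{S'_{l'}}^2+o(1).
\]
Up to $o(1)$, this is the covariance of $\sum_l\ip{S_l}{\mathsf WS_l}$, where $\mathsf W$ is a GOE matrix on $\cQ_0$ with off-diagonal variance one.

By Wigner's semicircle law, the top $p$ eigenvalues of $\mathsf W$ are at least $(2-o_P(1))\sqrt D$. Its eigenvectors are uniformly distributed. By~\eqref{eq:gaussflat}, they are $\beta_d$-diffuse with probability tending to one, if $\beta_d$ decreases slowly enough. On the complementary event, the supremum is at least the value at one fixed frame, whose variance is $2p$. Applying~\eqref{eq:SF} with the GOE process as $X$ gives
\begin{equation}\label{eq:GOE}
\E\sup_SZ(\Psi(S))\ge(2p-o(1))\sqrt D,\qquad\|\Psi(S)\|_*^2=2p+o(1).
\end{equation}

Take $p=r$ and a maximizing frame $S$. Let $N^\circ\in\cQ_0^{k_0}$ represent the restriction of $Z$ to that space, with respect to $\ip\cdot\cdot_*$. Then
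\[
Z(N^\circ)=\|N^\circ\|_*^2=(k_0+o_P(1))D.
\]
By Lemma~\ref{lem:norm}, $N^\circ$ is Gaussian with covariance at most $CI$. So its entries have $\flat=o_P(\sqrt D)$, and Lemma~\ref{lem:factor} gives $\ip{N^\circ}{\Psi(S)}_*=o_P(\sqrt D)$. Therefore
\[
\cL\big(N^\circ+\sqrt D\,\Psi(S)\big)\ge(k_0+4r-2r-o_P(1))D.
\]
Finally, $(\sup_\cC\cL)^{1/2}$ is the supremum of $Z$ over $\{h\in\cC:\|h\|_*=1\}$. Concentration upgrades the last bound to (iii). \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:exact}}\label{app:theorems}
\subsection{Passing to the limit}
Call $h$ \emph{attainable} if $\sqrt nF(G_n)\to h$ for some deterministic $G_n\to G^*$ in $\cG_k$.

Every element of $\cC$ is attainable. To see this, split component $1$ into $r+1$ equal parts. Let $y_0,\dots,y_r\in\R^r$ be the vertices of a regular simplex with mean zero and covariance $I$, and take
\[
Q_i=n^{-1/4}(2/\pi_1)^{1/2}\sum_ly_{il}V_l .
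\]
This gives the limit $e_1\sum_lV_l^2$. Adding $n^{-1/2}N_a/\pi_a$ to every $Q_i$ in cell $a$ adds $N$ to any attainable limit.

Fix $G^*$, and suppose that $\ell_n(\widehat G_n)\ge\max_{\cG_k}\ell_n-\kappa$ for a constant $\kappa$. Then $\widehat G_n\to G^*$ in probability, by Wald's theorem~\cite[Theorem 5.14]{vdV} and the identifiability of Gaussian mixtures. By Lemma~\ref{lem:expand}, $h_n=\sqrt nF(\widehat G_n)$ is tight. Let $(Z,h,v)$ be any subsequential weak limit of $(Z_n,h_n,\sqrt n\Delta(\widehat G_n)^2)$, with $v\in[0,\infty]$.

By Lemmas~\ref{lem:expand} and~\ref{lem:structure}, $2\{\ell_n(\widehat G_n)-\ell_n(G^*)\}$ converges jointly to $\cL(h)$, and almost surely
\begin{gather}
\cL(h)\ge\cL(\tilde h)-2\kappa\quad\text{for all attainable }\tilde h,\label{eq:opt}\\
h=0\quad\text{or}\quad h/\|h\|\in\cK\big(C\min\{v/\|h\|,\ \|h\|/v\}\big).\label{eq:cone}
\end{gather}
By the portmanteau theorem, it suffices to prove our bounds for such limits.

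\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Parts (a) and (b):} Assume $\varepsilon\le1/10$, take $\kappa=D/8$, and work on the event of Proposition~\ref{prop:gauss}. By (iii) and~\eqref{eq:opt},
\[
\cL(h)\ge(k_0+2r-\tfrac12)D .
\]
Together with (i), this gives $c\sqrt D\le\|h\|\le C\sqrt D$. If $h/\|h\|$ were in $\cK(\eta)$, then (ii) would give $\cL(h)\le(k_0+2r-1+\varepsilon)D$, a contradiction. So~\eqref{eq:cone} gives $c\|h\|\le v\le C\|h\|$. This proves (a).

For the exact MLE, (i) and (iii) give $|\cL(h)-(k_0+2r)D|\le\varepsilon D$. The model $\cG_{k_0}$ has nonsingular information at $G^*$, by Lemma~\ref{lem:norm}. By Wilks' theorem, $2\{\max_{\cG_{k_0}}\ell_n-\ell_n(G^*)\}$ converges to $\chi^2_{k_0(D+1)-1}$. This limit is within $\varepsilon D$ of $k_0D$ with probability at least $1-e^{-cD}$. Subtracting, and replacing $\varepsilon$ by $\varepsilon/3$, proves (b).

\medskip\noindent\textbf{Part (c):} Put $p=2r+2$, and let $y_i$ and $\varpi_i$ be the nodes and weights of the quadrature. Then $\sum_i\varpi_i\mathrm{He}_j(y_i)$ equals $0$ for $1\le j<p$, and it equals $-(r+1)!$ for $j=p$. Split component $1$ with weights $\pi_1\varpi_i$ and with $Q_i=\rho y_it_1-\rho^2t_1^2/2$. This gives
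\[
F_1=-\pi_1\frac{(r+1)!}{p!}\rho^pt_1^p+O(\rho^{p+1}).
\]
So every positive multiple of $h_0=-e_1t_1^p/\|e_1t_1^p\|_*$ is attainable.

Let $z=Z(h_0)$ and $Z^\perp=Z-z\ip\cdot{h_0}_*$; these are independent. By (i), $Z^\perp\le C\sqrt D\|\cdot\|_*$ on $\cK$ with probability at least $1/2$. Intersect this event with $\{z\ge R\sqrt D\}$, for a large constant $R$. The intersection has probability at least $e^{-R^2D}$. On it, \eqref{eq:opt} gives
\[
z^2-D/4\le\cL(h)=z^2-\|h-zh_0\|_*^2+2Z^\perp(h).
\]
Hence $\|h-zh_0\|_*\le Cz/\sqrt R$. For large $R$, Lemma~\ref{lem:norm} shows that the coefficient of $t_1^p$ in the first entry of $h$ is below $-c\sqrt D$.

Let $c_j$ be the coefficient of $t_1^j$ in $F_1(\widehat G_n)$. We have shown that $c_p\le-c\sqrt{D/n}$ with limiting probability at least $e^{-R^2D}$. Put $\hat\rho=\max_{i\in I_1}\max(|\mu_{i1}|,|(A_i)_{11}|^{1/2})$. Since $|c_p|\le C\hat\rho^p$, on this event $\hat\rho\ge c(D/n)^{1/(2p)}$. Next,
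\begin{equation}\label{eq:c4}
c_4=\sum_{i\in I_1}w_i\Big\{\tfrac18\big((A_i)_{11}+\mu_{i1}^2\big)^2-\tfrac1{12}\mu_{i1}^4\Big\},
\end{equation}
so $\hat\rho^4\le C\{\max_i\mu_{i1}^4+\max(c_4,0)\}$. If $r=1$, then $c_4=c_p<0$. If $r>1$, then $c_4=O_P(n^{-1/2})$ is negligible compared with $\hat\rho^4$. In both cases $\Delta\ge\max_i|\mu_{i1}|\ge c\hat\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
Here $r=1$ and $\kappa=0$. As in Appendix~\ref{app:gauss}, it suffices to argue along a subsequence of models with $d\to\infty$. Put $\iota=(1-\log2)/2$, so that $e^{-\iota D}=(2/e)^{D/2}$.

\medskip\noindent\textbf{Upper bound:} Fix $\delta$, and apply~\eqref{eq:GOE} with $p$ large in terms of $\delta$. By concentration,
\[
\Prob\Big(\sup_SZ(\Psi(S))\ge(2-\delta)p\sqrt D\Big)\ge1-2e^{-c\delta^2pD}\ge1-e^{-D}.
\]
On this event one member $S_l$ of a maximizing frame yields
\[
\tilde h=\sqrt D\,e_1S_l^2/\|e_1\|_*\qquad\text{with}\qquad\cL(\tilde h)\ge(2-3\delta)D .
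\]
Assume also~\eqref{eq:error}. Since $\cL(h)\ge\cL(\tilde h)>0$, the norm $x=\|h\|$ satisfies $0<x\le C\sqrt D$. If $h/x\notin\cK(\delta)$, then~\eqref{eq:cone} gives $v\le C\sqrt D/\delta$, which is the fast rate.

Suppose instead that $h/x\in\cK(\delta)$. Its normal form has $j=0$, so it is $B_0+N+B_1S_1$, where the last term may be absent. By Lemma~\ref{lem:factor} and~\eqref{eq:error},
\begin{align*}
\cL(h)&\le\cL(xN)+\cL\big(x(B_0+B_1S_1)\big)+C\sqrt\delta D,\\
\cL(xN+\tilde h)&\ge\cL(xN)+(2-C\delta)D.
\end{align*}
Since $xN+\tilde h\in\cC$, \eqref{eq:opt} forces $\cL(x(B_0+B_1S_1))\ge(2-C\sqrt\delta)D$.

For a fixed template, this point lies in the linear space $\R B_0+B_1\cQ$, of dimension at most $D+1$. The maximum of $\cL$ on that space is a chi-square variable. A union bound over templates and the chi-square Chernoff bound limit the total probability of failure to
\[
2e^{-D}+e^{o(D)}\,\Prob\big(\chi^2_{D+1}\ge(2-C\sqrt\delta)D\big)\le e^{-(\iota-C\sqrt\delta)D}.
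\]
Taking $\delta$ small proves the first claim.

\medskip\noindent\textbf{Lower bound:} We double the variance of the noise seen by the slow split. Let $B^\circ$ be $e_1t_1$ minus its $\ip\cdot\cdot_*$-projection on the constant vectors. Let $\cE=B^\circ\cQ_0$, and let $\Pi$ be the $\ip\cdot\cdot_*$-orthogonal projection on $\cE$. For real $\alpha$,
\[
\|(t_1-\alpha)V\|^2=\|V\|^2+\|(\partial_1-\alpha)V\|^2,
\]
so $\|B^\circ V\|_*\ge c\|V\|$. Split a unit $V\in\cQ_0$ by Lemma~\ref{lem:split}, and apply Lemma~\ref{lem:factor} to its simple and diffuse parts. Since $\ip{B^\circ}{e_a}_*=0$, we find $\beta_0=\beta_0(\delta)>0$ such that, for large $d$,
\begin{equation}\label{eq:proj}
\|\Pi(e_aS)\|_*+\|\Pi(e_aSS')\|_*\le C\delta\quad\text{for all $\beta_0$-diffuse }S,S'.
\end{equation}

Let $Z'=Z+(\sqrt2-1)Z\circ\Pi$. Its variance at $h$ is $\|h\|_*^2+\|\Pi h\|_*^2$. Repeat Appendix~\ref{app:upper} for $Z'$, taking $\beta(J)\le\beta_0$. By~\eqref{eq:proj}, the bound for $N$ changes by $O_P(\delta\sqrt D)$. Also by~\eqref{eq:proj}, the increment bound holds up to $O(\delta)$ with the scalar $\Omega=2\Gamma+4\Xi=2\nu^2$. So the bound for $\Phi$ is $\sqrt{2D}\,\nu+C\delta^{1/4}\sqrt D$. As $\delta$ is arbitrary,
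\begin{equation}\label{eq:tiltupper}
\sup_{x\ge0,\ h\in\cK}\big\{2Z'(xh)-\|xh\|_*^2\big\}\le(k_0+2+o_P(1))D.
\end{equation}

Let $\psi(h)$ be minus the coefficient of $t_1^4$ in the first entry of $h$. For small $u>0$, put $\tilde Z=Z'+u\sqrt D\,\psi$. By~\eqref{eq:slow}, every
\[
\tilde h=N+B^\circ V-\lambda e_1t_1^4,\qquad N\in\cQ^{k_0},\quad V\in\cQ_0,\quad\lambda>0,
\]
is attainable. Take $N=N^\circ$ from Appendix~\ref{app:lower}, let $B^\circ V$ represent $Z'$ on $\cE$, and put $\lambda=u\sqrt D/\|e_1t_1^4\|_*^2$.

Both $N$ and $V$ are Gaussian with bounded covariance. By~\eqref{eq:gaussflat} and Lemma~\ref{lem:factor}, the inner products between the three terms of $\tilde h$ are $o_P(D)$. By~\eqref{eq:proj}, $Z'(N)=Z(N)+o_P(D)$. The functional $\psi$ vanishes on the first two terms. Hence, for a constant $c_0>0$,
\[
2\tilde Z(\tilde h)-\|\tilde h\|_*^2\ge(k_0+2+c_0u^2-o_P(1))D.
\]

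Let $\mathcal A$ be the set of linear functionals for which every $h\in\R_+\cK$ satisfying~\eqref{eq:opt} has $\psi(h)>c_0u\sqrt D/4$. The last display and~\eqref{eq:tiltupper} show that $\Prob(\tilde Z\in\mathcal A)\to1$. By Lemma~\ref{lem:norm}, $|\psi|\le C\|\cdot\|_*$. So the Kullback--Leibler divergence of the law of $\tilde Z$ from that of $Z$ is at most
\[
\tfrac12(2-1-\log2)\dim\cE+Cu^2D\le(\iota+Cu^2)D.
\]
The data processing inequality for the event $\mathcal A$ then gives
\[
\Prob(Z\in\mathcal A)\ge\exp\Big(-\frac{(\iota+Cu^2)D+\log2}{\Prob(\tilde Z\in\mathcal A)}\Big)=e^{-(\iota+Cu^2+o(1))D}.
\]
With at least this limiting probability, the MLE has $c_4\le-cu\sqrt{D/n}$. By~\eqref{eq:c4}, it then has $\Delta\ge cu^{1/4}(D/n)^{1/8}$. Taking $u$ small proves the second claim. \qed

\end{document}
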